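\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Nucleation, Not Bifurcation:\\ A Phase Rule for Generic Abrupt Transitions of Exact Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along a reverse diffusion trajectory in high dimension, the denoised estimate can move by a fixed fraction of the data radius while the noise level hardly changes. We study these abrupt transitions for the exact stochastic sampler and arbitrary data in the unit ball. Our results hold up to any fixed error, with high probability, and simultaneously at all noise levels below a threshold that depends on neither the dimension nor the data.

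We prove that a free energy ridge with a bounded number of macroscopically unstable directions has only one, if the trajectory visits it. Exactly two branches compete there, and they are nested as parent and child. The bound on the number of directions becomes unnecessary for generic densities, obtained by a random quadratic reweighting that preserves the support and has bounded mean relative entropy. For these densities we also determine the limiting law of the transition. The denoiser starts at the parent, and the time spent at child responsibility $w$ has density proportional to $w^{-2}(1-w)^{-1}$, whatever the data.
\end{abstract}

\section{Introduction}

A diffusion model generates a sample by noisy descent on a free energy $F_\sigma$, while the noise level $\sigma$ decreases~\cite{ho,song}. The state moves continuously, but the sampler's estimate of its final output can jump. Sakamoto and Sakamoto~\cite{SS} asked which geometric event lies behind such a jump. They proposed the \emph{projection caustic}, the set of points with several nearest points in the data support. They proved that near a nondegenerate point of this set the free energy is a log-sum-exp of finitely many branches. They also introduced the Critical Boundary Detector (CBD) to observe the resulting instability along single trajectories.

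Their expansion fixes the support and the state and lets $\sigma\to0$. It does not say which competitions a trajectory actually meets, and it excludes degenerate caustics. In a fixed dimension $D$, a trajectory at low noise typically meets no competition between well-separated branches, because the mean posterior variance is at most $D\sigma^2$. The question is therefore a high-dimensional one, and an answer must be uniform in $D$.

Existing theories of these transitions mostly concern particular families of data. Symmetry breaking and speciation have been analysed for mixtures and random landscapes~\cite{raya,biroli,garnier}, and critical windows for mixtures of log-concave laws~\cite{lichen}. For finite mixtures, bifurcations of critical points generically have corank one~\cite{marta}. Closest to our conclusion is the collapse transition of Biroli, Bonnaire, de Bortoli and M\'ezard~\cite{biroli}, recently revisited by Paul~\cite{paul}. There the data are exponentially many independent samples, and one of them competes with a random energy model formed by the others. All-or-nothing transitions in Gaussian inference are of the same kind~\cite{nwz}.

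General priors are treated in the theory of Bayes-optimal inference. For most values of the signal-to-noise ratio, or of a small side observation, the posterior is close to a single pure state~\cite{montanari08,eldan20,BP}. These results discard an exceptional set of small measure. Every abrupt transition lies in that set.

We describe the posterior on the exceptional set. It obeys a phase rule: at most two pure states coexist, and they are nested. We prove the rule for every data distribution at the times when boundedly many directions are macroscopically unstable, and for generic densities at all times of low noise. In these cases an abrupt transition is never a symmetric choice between alternatives. For generic densities we show that it is a nucleation event. One refinement emerges from the current state and is then accepted or rejected.

The mechanism is a symmetry. At low noise, pushing the state slightly towards its final sample changes its law very little, yet changes the branch weights by constant factors. The occupation measure of the posterior is therefore invariant under this push in the limit. The denoiser is also a bounded martingale, so the expected time spent in transitions is finite. Among competitions of finite rank, only a nested pair is compatible with both facts.

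\paragraph{Contributions.}
First, we classify the macroscopic competitions of finite rank that an exact sampler meets, for arbitrary bounded data (Theorem~\ref{thm:rank}). No smoothness or nondegeneracy is assumed. Second, we remove the rank restriction for generic densities on any bounded support (Theorem~\ref{thm:generic}). This gives a two-branch normal form valid along the whole low-noise trajectory. Third, for generic densities we identify the direction of the transition and the limiting occupation law of the responsibility (Theorem~\ref{thm:law}).

The method borrows from spin glass theory. Our invariance is an analogue, for an infinite measure, of the Ghirlanda--Guerra identities~\cite{GG}, their Bayesian counterparts~\cite{BP}, and Panchenko's invariance principle~\cite{panchenko}. Our compactification is an elementary case of the Dovbysh--Sudakov representation~\cite{DS}. Obtaining genericity from a side observation is a standard device~\cite{montanari08,BP}.

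\section{Asymptotic analysis of free energy along a trajectory}

\subsection{The posterior perspective and abrupt transitions}

Let $\mu$ be a probability measure on the closed unit ball of $\R^D$. Put $p_\sigma=\mu*\mathcal N(0,\sigma^2I)$ and $F_\sigma=-\sigma^2\log p_\sigma$. We use $t=\sigma^{-2}$ as time. Let $X\sim\mu$, let $W$ be an independent Brownian motion, and set
\[
Y_t=tX+W_t,\qquad x_t=Y_t/t .
\]
By time inversion, $(x_t)$ is the trajectory of the exact reverse diffusion, and $X$ is its output~\cite{montanari23}. The conditional law of $X$ given the trajectory up to time $t$ is
\[
G_t(dy)\ \propto\ \exp\bigl(Y_t\cdot y-t|y|^2/2\bigr)\,\mu(dy).
\]
Its mean $m_t$ is the denoiser, and we write $A_t$ for its covariance. Then
\[
\nabla F_\sigma(x_t)=x_t-m_t,\qquad \nabla^2F_\sigma(x_t)=I-\sigma^{-2}A_t .
\]

The process $(G_t)$ is Eldan's stochastic localization~\cite{eldan13,montanari23}. We use two standard facts about it. After a stopping time it restarts, with the current posterior as prior. Also, $dm_t=A_t\,dB_t$ for a Brownian motion $B$ in the observation filtration $(\mathcal F_t)$. Since $m_t\to X$, it follows that
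\begin{equation}\label{eq:budget}
\E\Bigl[\int_t^\infty\|A_s\|_F^2\,ds\ \Big|\ \mathcal F_t\Bigr]=\tr A_t\le1 .
\end{equation}

Let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be the eigenvalues of $A$, padded with zeros. By an \emph{abrupt transition} we mean a large time $t$ at which $\lambda_1(A_t)$ is of order one. The state then lies on a ridge with curvature of order $-\sigma^{-2}$. The denoiser moves a distance of order one while $\sigma$ changes by a relative amount of order $\sigma^2$.

Large $t$ is the usual regime in high dimension. If both the data and the noise have coordinates of order one, then $t$ is of order $D$ after rescaling to the unit ball.

\begin{defn}\label{def:nested}
A probability measure $G$ on the unit ball is \emph{$\varepsilon$-nested} if $G=(1-w)G_-+wG_+$ for some $w\in[0,1]$ and probability measures $G_\pm$, with means $h_\pm$, such that
\[
\|\Cov G_\pm\|_{\rm op}\le\varepsilon,\qquad |h_-\cdot(h_+-h_-)|\le\varepsilon .
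\]
We call $G_-$ the \emph{parent}, $G_+$ the \emph{child}, $w$ the \emph{responsibility}, and $\Delta=|h_+-h_-|$ the \emph{jump}.
\end{defn}

The first condition says that each branch is a pure state. A branch may still be spread over many dimensions. The second condition is the Pythagorean relation $|h_+|^2=|h_-|^2+\Delta^2+O(\varepsilon)$. For data on the unit sphere, it says that the total variance of the parent exceeds that of the child by $\Delta^2+O(\varepsilon)$. A single pure state is nested, with $G_-=G_+$. Every $\varepsilon$-nested measure has $\lambda_2(\Cov G)\le\varepsilon$.

\subsection{Ridges with finitely many unstable directions}

\begin{thm}[Phase rule for arbitrary data]\label{thm:rank}
For every integer $k\ge1$ and every $\varepsilon>0$ there are $\delta>0$ and $T<\infty$ with the following property. For every $D$ and every probability measure $\mu$ on the unit ball of $\R^D$, with probability at least $1-\varepsilon$,
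\[
\text{$G_t$ is $\varepsilon$-nested at every time $t\ge T$ at which $\lambda_{k+1}(A_t)\le\delta$.}
\]
\end{thm}

\begin{proof}[Sketch of a proof]
Take a sequence of counterexamples and pass to a limit of the time-integrated laws of the posterior. The limit is invariant under tilting the posterior along one of its own samples. On a finite-dimensional exponential family, this invariance determines the limit explicitly. The result violates \eqref{eq:budget} in dimension at least two, and forces a nested pair in dimension one. A stopping argument passes from integrals over time to all times. The complete proof is in Appendices~\ref{app:A}--\ref{app:C}.
\end{proof}

\begin{remark}
In the setting of~\cite{SS} with $k+1$ branches, the posterior concentrates at $k+1$ nearest points, so $\lambda_{k+1}(A)\to0$. The same holds at a degenerate caustic whose nearest points lie in a $k$-dimensional affine subspace, even if there is a continuum of them. Theorem~\ref{thm:rank} covers all these configurations.

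The restriction $t\ge T$ is necessary. The uniform law on two antipodal unit vectors gives a symmetric fork at times of order one. That choice is gradual, since $\sigma$ changes by a constant factor while it is made.
\end{remark}

\subsection{Generic densities and the two-branch normal form}

\paragraph{Settings: a random density on the same support.}
Fix $S>0$. Let $\Xi$ be a $D\times D$ matrix of standard Gaussians, independent of each other and of $(X,W)$. Put
\[
Q=S\,XX^\top+\sqrt S\,\Xi,\qquad
\mu^Q(dy)\ \propto\ \exp\bigl(y\cdot Qy-S|y|^4/2\bigr)\,\mu(dy).
\]
Then $\mu^Q$ is the law of $X$ given $Q$. It has the same support as $\mu$, and hence the same projection caustic. Moreover,
\[
\E\,\mu^Q=\mu,\qquad \E\,\mathrm{KL}(\mu^Q\,\|\,\mu)=I(X;Q)\le S/2 .
\]
Given $Q$, the process $(x_t)$ is the exact sampler for $\mu^Q$. In this setting $G_t$, $m_t$ and $A_t$ are defined with $\mu^Q$ in place of $\mu$, and $\mathcal F_t$ includes $Q$. This is what we mean by a \emph{generic density}. We write $S=0$ for the unperturbed model.

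\begin{thm}[Phase rule for generic densities]\label{thm:generic}
For every $\varepsilon>0$ there are $S_0,T<\infty$ with the following property. For every $S\ge S_0$, every $D$ and every probability measure $\mu$ on the unit ball of $\R^D$, with probability at least $1-\varepsilon$ over $Q$ and the trajectory,
\[
\text{$G_t$ is $\varepsilon$-nested at every time $t\ge T$.}
\]
\end{thm}

\begin{proof}[Sketch of a proof]
Shifting $Q$ gives a second invariance, under tilting by the squared inner product with the sample. If that inner product took three values, the two invariances would produce infinitely much time in transition. So it takes at most two values. The same reasoning shows that each of two values corresponds to a pure state. The limit then has finite rank, and the previous classification applies. See Appendices~\ref{app:B} and~\ref{app:C}.
\end{proof}

\begin{cor}\label{cor:form}
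Let $\varepsilon\le1$. Consider a time at which $G_t$ is $\varepsilon$-nested, as provided by Theorem~\ref{thm:rank} or~\ref{thm:generic}, and write $x=x_t$ and $m=m_t$.
\begin{itemize}
\item[(i)] For every $v\in\R^D$,
\[
\frac{F_\sigma(x+\sigma^2v)-F_\sigma(x)}{\sigma^2}
=x\cdot v+\frac{\sigma^2|v|^2}{2}-\log\bigl((1-w)e^{v\cdot h_-}+we^{v\cdot h_+}\bigr)-r(v),
\]
where $0\le r(v)\le\varepsilon|v|^2e^{2|v|}$.
\item[(ii)] Suppose $m\ne x$. Let $u$ be the unit score field, let $\mathrm{CBD}=\|\nabla u(x)\|_F$ as in~\cite{SS}, and let $P$ be the orthogonal projection onto $u(x)^\perp$. Then
\[
\Bigl|\,\sigma^2|m-x|\,\mathrm{CBD}-w(1-w)\,\Delta\,|P(h_+-h_-)|\,\Bigr|\le\sqrt\varepsilon+\sigma^2\sqrt D .
\]
\item[(iii)] Suppose the data lie on the unit sphere. If two balls of radius $r$, centred on the sphere, each have posterior mass at least $\eta$, then their centres are at distance at most $4\bigl(r^2+2\sqrt{\varepsilon/\eta}\bigr)^{1/2}$.
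\end{itemize}
\end{cor}

The proof is in Appendix~\ref{app:C}. Part (i) extends the log-sum-exp picture of~\cite{SS} to the states that the sampler visits, with two terms. Part (iii) changes the meaning of the terms. For normalised data, the two branches cannot be well-separated nearest points of the support.

\begin{ex}[Abrupt transitions occur]\label{ex:code}
Let $\mu$ be uniform on a finite subset $K$ of the unit sphere with pairwise distances at least $1$. Such sets can have $e^{cD}$ points. We have $I(X;Y_T,Q)\le(T+S)/2$. By Fano's inequality, $G_T(\{X\})\le1/2$ with probability at least $1-(T+S+2)/(2\log|K|)$.

On this event $G_t(\{X\})=1/2$ for some $t\ge T$, because the weight is continuous and tends to $1$. At that time $X\cdot A_tX\ge1/16$. Thus, if $|K|=e^{cD}$ and $T+S=o(D)$, an abrupt transition occurs after time $T$ with probability tending to one.
\end{ex}

\section{The transition profile: from detection to commitment}

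\subsection{Reading the branches from the denoiser}

A nested pair can be recovered from the denoiser and its Jacobian. When $m\cdot Am>0$, define
\begin{equation}\label{eq:obs}
w=\frac{m\cdot Am}{m\cdot Am+\|A\|_F^2},\quad
\Delta^2=\frac{\|A\|_F}{w(1-w)},\quad
h^-=m-\frac{Am}{\|A\|_F},\quad
h^+=h^-+\frac{Am}{w\|A\|_F}.
\end{equation}
For a $0$-nested pair with $d=h_+-h_-$, we have $A=w(1-w)dd^\top$ and $m\cdot d=w\Delta^2$. In that case \eqref{eq:obs} returns the quantities of Definition~\ref{def:nested}. Write $w_t,\Delta_t,h_t^\pm$ for the values of \eqref{eq:obs} along the trajectory. Integrands involving them are set to zero when $m_t\cdot A_tm_t=0$.

\subsection{The universal law}

\begin{thm}[Universal nucleation law for generic densities]\label{thm:law}
Take any sequence of probability measures $\mu_n$ on unit balls of $\R^{D_n}$, with generic densities of strengths $S_n\to\infty$, and let $T_n\to\infty$. Along a subsequence there is a measure $\Pi$ on $(0,1]$, with $\int\Delta^2\,d\Pi\le1$, such that the following hold for every continuous $\varphi\ge0$ with compact support in $(0,\infty)\times(0,1)$.
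\begin{itemize}
\item[(a)] The occupation measure converges:
\[
\E\int_{T_n}^\infty\varphi(\Delta_t,w_t)\,dt\ \longrightarrow\
\int\!\!\int_0^1\varphi(\Delta,w)\,\frac{2\,dw}{\Delta^2\,w^2(1-w)}\,\Pi(d\Delta).
\]
\item[(b)] The denoiser comes from the parent and settles at one of the two branches:
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\ \E\int_{T_n+L}^\infty\varphi(\Delta_t,w_t)
\Bigl(|m_{t-L}-h_t^-|^2+\min_\pm|m_{t+L}-h_t^\pm|^2\Bigr)dt=0 .
\]
\end{itemize}
\end{thm}

\begin{proof}[Sketch of a proof]
Given that the sample belongs to the child, the invariance makes the log-odds of the two branches uniformly distributed. This gives (a). Under the same condition the log-odds are a Brownian motion with positive drift, so they come from $-\infty$. This gives the first half of (b), and the second half is consistency of the two-point posterior. See Appendix~\ref{app:C}.
\end{proof}

The data enter only through $\Pi$, which records the sizes of the jumps.

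\begin{remark}[False alarms]
The denoiser is a martingale, and $m_t=(1-w_t)h_t^-+w_th_t^+$. So, in the averaged limit of (b), it settles at the child with conditional probability $w_t$, and otherwise returns to the parent.

Now weight time by $\|A_t\|_F^2=\Delta_t^4w_t^2(1-w_t)^2$, the rate of quadratic variation of the denoiser. The limit measure in (a) becomes
\[
\Delta^2\,\Pi(d\Delta)\otimes2(1-w)\,dw .
\]
The second factor is a probability measure with mean $1/3$. Thus, in this limit, \emph{two thirds of the expected quadratic variation in abrupt transitions is spent on children that are then rejected}.
\end{remark}

\section{Discussion}

\paragraph{Mechanism and outlook.}
For generic densities, the competition of one state against the bulk, known from random energy models, is the only form that an abrupt transition takes. The child need not be a data point. It can be a diffuse state and serve as the parent of a later transition. A large value of CBD then signals an attempted commitment. The responsibility in \eqref{eq:obs}, which is computed from the same Jacobian, estimates the probability that the attempt succeeds.

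\paragraph{Limitations and open regimes.}
We do not know whether Theorem~\ref{thm:generic} holds without reweighting, and the reweighting need not be small in total variation. By Theorem~\ref{thm:rank}, a counterexample would need a limiting posterior covariance of infinite rank. The proofs use compactness and give no explicit constants. They concern jumps of the order of the data radius, and they do not cover learned scores or the probability-flow ODE.

\section{Conclusion}

At low noise, and uniformly in the dimension, the only macroscopic competition of finite rank that an exact diffusion sampler meets is a nested pair. For generic densities on any bounded support there are no other macroscopic competitions. Their direction and their occupation law are then the same for all data.

\appendix

\section{A dimension-free space of posteriors}\label{app:A}

\subsection{Setting and notation}

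Let $\mathbb B$ be the unit ball of $\ell^2$ with the weak topology. It is compact and metrizable, and so is the space of probability measures on it. Supports are always taken in the norm topology. For a probability measure $G$ on $\mathbb B$, write $m$ for its mean, $A$ for its covariance, and $M=\int yy^\top dG$.

\emph{Replicas} $y^1,y^2,\dots$ are independent samples from $G$, and $\langle\cdot\rangle$ denotes the average over them. The \emph{overlaps} are $R_{ab}=y^a\cdot y^b$ with $a\ne b$. An \emph{overlap average} is a quantity $\langle f\rangle$, where $f$ is a continuous function of finitely many overlaps. Overlap averages are invariant under linear isometries. An important example is
\begin{equation}\label{eq:g}
g(G):=\|A\|_F^2=\tfrac14\bigl\langle(R_{13}-R_{14}-R_{23}+R_{24})^2\bigr\rangle ,
\end{equation}
which is at most $1$ and vanishes exactly on point masses.

Let $\mathcal C$ be the set of $G$ for which $M$ is diagonal with nonincreasing entries. We identify a measure on the unit ball of $\R^D$ with an element of $\mathcal C$ through a measurably chosen eigenbasis of $M$.

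\begin{lem}\label{lem:compact}
The space $\mathcal C$ is compact, and overlap averages are continuous on it.
\end{lem}

\begin{proof}
The entries of $M$ are continuous in $G$, so $\mathcal C$ is closed. Let $R^{(j)}_{ab}$ be the overlap computed from the first $j$ coordinates. On $\mathcal C$ we have $\tr M\le1$ and $M_{ii}\le1/i$. Hence
\begin{equation}\label{eq:trunc}
\bigl\langle(R_{12}-R_{12}^{(j)})^2\bigr\rangle=\sum_{i>j}M_{ii}^2\le1/j .
\end{equation}
So $\langle f\rangle$ is the uniform limit on $\mathcal C$ of the continuous functions $\langle f(R^{(j)})\rangle$.
\end{proof}

\subsection{Recognising nested pairs and finite rank}

Enumerate the monomials $f_1,f_2,\dots$ in the overlaps, and put
\[
\dist(G,G')=\sum_j2^{-j}\bigl|\langle f_j\rangle_G-\langle f_j\rangle_{G'}\bigr| .
\]
Let $J(G)$ be the distance from $G$ to the $0$-nested measures. These are the measures $(1-w)\delta_{h_-}+w\delta_{h_+}$ with $h_-\perp h_+-h_-$, and they include the point masses. For fixed $k$, using $2k+4$ replicas $y^i,z^j$, put
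\[
N(G)=\Bigl\langle\Bigl(\det\bigl[(y^i-y^0)\cdot(z^j-z^0)\bigr]_{i,j=1}^{k+1}\Bigr)^2\Bigr\rangle .
\]
Both $J$ and $N$ are continuous on $\mathcal C$.

\begin{lem}\label{lem:recognise}
\begin{itemize}
\item[(i)] For each $\varepsilon>0$ there is $\eta>0$ such that $J(G)<\eta$ implies that $G$ is $\varepsilon$-nested.
\item[(ii)] $N(G)=0$ if and only if $\rank A\le k$. Moreover, $\sup\{N(G):G\in\mathcal C,\ \lambda_{k+1}(A)\le\delta\}\to0$ as $\delta\to0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Suppose that $J(G_n)\to0$ and that no $G_n$ is $\varepsilon$-nested. Up to isometry, the $0$-nested measures are described by the parameters $(w,q,\Delta)$, where $q=|h_-|^2$. These range over a compact set. So, along a subsequence, the overlaps of $G_n$ converge in law to those of a $0$-nested measure $G$.

If $G$ is a point mass, then $g(G_n)\to0$, and $G_n$ is eventually $\varepsilon$-nested with equal parent and child.

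Otherwise $0<w<1$ and $\Delta>0$. Joint moments of the overlaps and of the variables $m\cdot y^a$ are overlap averages, so these variables converge jointly in law. Under $G$, the variable $m\cdot y$ equals $q$ at $h_-$ and $q+w\Delta^2$ at $h_+$. Split $G_n$ into two parts according to whether $m(G_n)\cdot y$ exceeds the midpoint of these values. Overlaps within the upper part converge in probability to $q+\Delta^2$. Overlaps within the lower part, and between the parts, converge to $q$. By \eqref{eq:g}, the covariances of both parts tend to zero in Frobenius norm. Their means satisfy $h_-\cdot(h_+-h_-)\to q-q=0$. Again $G_n$ is eventually $\varepsilon$-nested, a contradiction.

(ii) If $\rank A\le k$, all differences of replicas lie in a space of dimension at most $k$, so $N=0$. Otherwise the support contains $k+2$ affinely independent points. The determinant is nonzero when both tuples of replicas are close to these points, so $N>0$.

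By the min--max principle, $\lambda_{k+1}(A)$ is lower semicontinuous on $\mathcal C$. The last claim follows from this, compactness, and the continuity of $N$.
\end{proof}

\subsection{Evolution over a bounded time}

Write $\E_G$ for expectation when the posterior process starts from the prior $G$. Let $\xi$ be a sequence of independent standard Gaussians, and put
\[
\mathcal E(y)=\exp\bigl(\sqrt s\,\xi\cdot y-s|y|^2/2\bigr),\qquad Z=\langle\mathcal E\rangle .
\]
The observation at time $s$ has density $Z$ with respect to the law of $\sqrt s\,\xi$. Therefore
\begin{equation}\label{eq:evol}
\E_G\,\Theta(G,G_s)=\E\bigl[Z\,\Theta(G,\mathcal EG/Z)\bigr].
\end{equation}
We use this formula as the definition for all $G\in\mathcal C$, with $\xi\cdot y$ understood as an $L^2$ limit. A \emph{mixed average} is the average of a polynomial in the overlaps, with some replicas drawn from $G$ and the others from $G_s$.

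\begin{lem}\label{lem:evol}
\begin{itemize}
\item[(i)] If $f\ge0$ is a function of $p$ replicas, then $\E_G\langle f\rangle_{G_s}\le e^{2p^2s}\langle f\rangle_G$.
\item[(ii)] $\sup_G\E_G\dist(G,G_s)\to0$ as $s\to0$.
\item[(iii)] Fix $s$, and let $\Theta$ be a bounded continuous function of finitely many mixed averages. Then $G\mapsto\E_G\Theta$ is continuous on $\mathcal C$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:evol}, the left side equals $\E\bigl[Z^{1-p}\langle f\prod_a\mathcal E(y^a)\rangle\bigr]$. Jensen's inequality gives $Z\ge\exp(\sqrt s\,\xi\cdot m-s/2)$. Since $|\sum_ay^a-(p-1)m|\le2p-1$, integrating over $\xi$ gives the bound
\[
\langle f\rangle\exp\bigl(s(2p-1)^2/2+s(p-1)/2\bigr)\le e^{2p^2s}\langle f\rangle .
\]

(ii) For $0\le f\le1$, apply (i) to $f$ and to $1-f$. This gives $|\E_G\langle f\rangle_{G_s}-\langle f\rangle_G|\le e^{2p^2s}-1$. The same argument applies to $\langle f\rangle^2$, which is an average over $2p$ replicas. Hence $\langle f\rangle_{G_s}\to\langle f\rangle_G$ in $L^2$, uniformly in $G$. Apply this to each $(1+f_j)/2$.

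(iii) A mixed average has the form $U/Z^{|I|}$, where $U=\langle f\prod_{a\in I}\mathcal E(y^a)\rangle$. Define $U^{(j)}$ by truncating every replica to its first $j$ coordinates. We have
\[
\E\prod_a\mathcal E(y^a)=\exp\Bigl(s\sum_{a<b}y^a\cdot y^b\Bigr).
\]
So $\E U^2$, $\E[UU^{(j)}]$ and $\E(U^{(j)})^2$ are averages of one smooth function of the overlaps, with different sets of overlaps truncated. By \eqref{eq:trunc}, $\E(U-U^{(j)})^2=O(j^{-1/2})$ uniformly on $\mathcal C$.

The map $G\mapsto U^{(j)}$ is continuous into $L^2$ by dominated convergence. Hence so is $G\mapsto U$, and in particular $G\mapsto Z$. Since $Z>0$ almost surely, mixed averages are continuous in probability. The claim follows from \eqref{eq:evol}.
\end{proof}

\section{The occupation measure of abrupt transitions}\label{app:B}

\subsection{Construction and invariance}

Take any sequence of data distributions, any strengths $S_n\ge0$, and times $T_n\to\infty$. On the locally compact space $\mathcal C^\circ=\mathcal C\cap\{g>0\}$, define
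\[
\nu_n=\int_{T_n}^\infty\Prob(G_t\in\cdot\,)\,dt .
\]
By \eqref{eq:budget}, $\nu_n(g)\le1$. Along a subsequence, $\nu_n$ converges vaguely to a Radon measure $\nu$ with $\nu(g)\le1$. That is, $\nu_n(F)\to\nu(F)$ for every continuous $F$ that vanishes when $g$ is small.

Let $\Omega$ be the set of pairs $(G,h)$, where $G$ is a probability measure on $\mathbb B$ with $g(G)>0$ and $h\in\supp G$. A \emph{marked average} is an overlap average in which the first replica is fixed at $h$. Marked averages form an algebra of functions on $\Omega$. Let $\mathcal A$ be its uniform closure, and let $\mathcal S$ be the $\sigma$-algebra generated by $\mathcal A$. Continuous functions of finitely many elements of $\mathcal A$ belong to $\mathcal A$. Define a measure on $(\Omega,\mathcal S)$ by
\[
\hat\nu(F)=\int\nu(dG)\int G(dh)\,F(G,h),
\]
and define $\hat\nu_n$ likewise.

The group $\R^2$ acts on $\Omega$ by
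\[
\tau_{a,b}(G,h)=(G',h),\qquad G'(dy)\ \propto\ \exp\bigl(a\,h\cdot y+b\,(h\cdot y)^2\bigr)G(dy).
\]
A marked average composed with $\tau_{a,b}$ is a ratio of marked averages, with denominator bounded below. So composition with $\tau_{a,b}$ preserves $\mathcal A$. It is also continuous in $(a,b)$, so the action is jointly measurable. By \eqref{eq:g}, $\tau_{a,b}$ changes $g$ by a factor of at most $e^{8(|a|+|b|)}$.

\begin{prop}\label{prop:inv}
The measure $\hat\nu$ is invariant under every $\tau_{a,0}$. If $S_n\to\infty$, it is invariant under every $\tau_{a,b}$.
\end{prop}

\begin{proof}
Let $F\in\mathcal A$ vanish when $g$ is small, so that $|F|\le Cg$. By Lemma~\ref{lem:compact}, $\hat\nu_n(F)\to\hat\nu(F)$, and the same holds for $F\circ\tau_{a,b}$. Since $X$ has conditional law $G_t$,
\[
\hat\nu_n(F)=\int_{T_n}^\infty\E F(G_t,X)\,dt .
\]

Replacing $W_t$ by $W_t+aX$ replaces $(G_t,X)$ by $\tau_{a,0}(G_t,X)$. Given $(X,Q)$, the vector $W_t$ has law $\mathcal N(0,tI)$. Hence
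\[
\E\,F\circ\tau_{a,0}(G_t,X)=\E[F(G_t,X)\Lambda_t],\qquad
\Lambda_t=\exp\Bigl(\frac{a\,W_t\cdot X}{t}-\frac{a^2|X|^2}{2t}\Bigr).
\]
For $t\ge1$ we have $\E|\Lambda_t-1|^8\le C_at^{-4}$. Also $|\Lambda_t-1|\le t^{-1/4}+t^{7/4}|\Lambda_t-1|^8$. Therefore
\[
|\hat\nu_n(F\circ\tau_{a,0})-\hat\nu_n(F)|\le C\,T_n^{-1/4}\nu_n(g)+CC_a\int_{T_n}^\infty t^{-9/4}\,dt\longrightarrow0 .
\]

Similarly, replacing $\Xi$ by $\Xi+bS_n^{-1/2}XX^\top$ produces $\tau_{0,b}$. The corresponding density $\Lambda$ does not depend on $t$, and $\E(\Lambda-1)^2\le e^{b^2/S_n}-1$. By \eqref{eq:budget},
\[
\E\Bigl(\int_0^\infty g(G_t)\,dt\Bigr)^2=2\,\E\int_0^\infty g(G_t)\tr A_t\,dt\le2 .
\]
The Cauchy--Schwarz inequality now gives
\[
|\hat\nu_n(F\circ\tau_{0,b})-\hat\nu_n(F)|\le C\sqrt2\,\bigl(e^{b^2/S_n}-1\bigr)^{1/2},
\]
which tends to zero if $S_n\to\infty$.

This proves invariance for all such $F$. After multiplication by a continuous cutoff in $g$, the measure $\hat\nu$ and its image are finite and agree on $\mathcal A$. By the monotone class theorem they agree on $\mathcal S$. Finally, let the cutoff increase to one.
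\end{proof}

\subsection{Coexistence lines carry infinite mass}

\begin{lem}\label{lem:line}
Let $\Psi(v)=\log\int e^{v\cdot y}\,\gamma(dy)$, where $\gamma$ is a compactly supported probability measure on $\R^r$ and $r\ge2$. Let $e$ be a unit vector such that $e\cdot y$ is not $\gamma$-almost surely constant. Then
\[
\int_H(\partial_e^2\Psi)^2\,dv=\infty
\]
for every half-space $H$ whose boundary contains $0$ and $e$.
\end{lem}

\begin{proof}
The function $\Psi$ is convex and Lipschitz, say with constant $C$, and $\Psi(0)=0$. The number $c=\Psi(e)+\Psi(-e)$ is positive. By convexity, $\Psi(se)+\Psi(-se)\ge cs$ for $s\ge1$. Given $v$, take $s=1+8C|v|/c$. Then
\[
\frac{cs}2\le cs-4C|v|\le\Psi(v+se)+\Psi(v-se)-2\Psi(v)\le s\int_{-s}^s\partial_e^2\Psi(v+ue)\,du .
\]
By Cauchy--Schwarz,
\[
\int_\R\partial_e^2\Psi(v+ue)^2\,du\ge\frac{c^2}{8s}\ge\frac{c'}{1+|v|}
\]
for some $c'>0$. Now integrate over $v\in H\cap e^\perp$, a half-space of dimension $r-1\ge1$.
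\end{proof}

\subsection{Classification in finite rank}

\begin{prop}\label{prop:finite}
For $\nu$-almost every $G$ with $\rank A<\infty$, the measure $G$ is $0$-nested. The image of $\nu|_{\{\rank A<\infty\}}$ under $G\mapsto(\Delta,w)$ is
\[
\frac{2\,dw}{\Delta^2w^2(1-w)}\,\Pi(d\Delta)
\]
for a measure $\Pi$ on $(0,1]$ with $\int\Delta^2d\Pi\le1$.
\end{prop}

\begin{proof}
Write $G^v(dy)\propto e^{v\cdot y}G(dy)$. Since $M=A+mm^\top$, it is enough to treat each set $\{\rank M=k\}$ separately.

\emph{Step 1: invariance in coordinates.}
An element of $\mathcal C$ with $\rank M=k$ is supported in $\R^k$. Restrict $\nu$ to these elements, apply an independent uniformly distributed element of $O(k)$, and call the resulting measure $\nu^{(k)}$. We claim that
\begin{equation}\label{eq:coord}
\nu^{(k)}(dG)\,G(dh)\quad\text{is invariant under }(G,h)\mapsto(G^{ah},h)
\end{equation}
as a Borel measure, for every $a\in\R$.

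This measure and its image are both $O(k)$-invariant, and both are finite after multiplication by $g$. By the Stone--Weierstrass theorem, they are determined by the integrals of $gF$, where
\[
F(G,h)=\bigl\langle P(h,y^2,\dots,y^p)\bigr\rangle
\]
and $P$ is a polynomial. By averaging, we may take $P$ to be $O(k)$-invariant. By the first fundamental theorem for the orthogonal group~\cite{weyl}, $P$ is then a polynomial in the inner products of its arguments, including squared norms. In this form $F$ is defined on all of $\Omega$.

For $y\in\supp G$,
\[
|y|^2=\lim_{j\to\infty}y\cdot\bigl(I-(I-M)^j\bigr)y .
\]
For $i\ge1$, the quantity $y\cdot M^iy$ is the average of $(y\cdot z^1)(z^1\cdot z^2)\cdots(z^i\cdot y)$ over fresh replicas. So $F$ is a bounded pointwise limit of marked averages, and is $\mathcal S$-measurable. The same then holds for each $\tr M^i$, and so $\rank M=\lim_j\tr(I-(I-M)^j)$ is $\mathcal S$-measurable. The rank is unchanged by tilting. Now \eqref{eq:coord} follows from Proposition~\ref{prop:inv}.

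\emph{Step 2: the measure on each exponential family.}
Let $V$ be the linear space parallel to the affine hull of $\supp G$. The map sending $v\in V$ to the mean of $G^v$ is a bijection onto the relative interior of the convex hull of $\supp G$~\cite[Theorem 3.6]{brown}. So $G=G_0^v$ for a unique pair $(G_0,v)$ with $v\in V$ such that the mean of $G_0$ is the centroid of that convex hull. This pair is a Borel function of $G$. Disintegrating the finite measure $g\,\nu^{(k)}$ over $G_0$ gives
\[
\nu^{(k)}=\pi(dG_0)\,\rho_{G_0}(dv),\qquad\int g(G_0^v)\,\rho_{G_0}(dv)=1 .
\]
The function $v\mapsto g(G_0^v)$ is continuous and positive, so $\rho_{G_0}$ is locally finite.

Put $\Psi(v)=\log\int e^{v\cdot y}dG_0$ and $\theta=e^{-\Psi}\rho_{G_0}$. Let $\bar h$ be the orthogonal projection of $h$ onto $V$. In these coordinates, \eqref{eq:coord} says that
\[
\pi(dG_0)\,G_0(dh)\,e^{v\cdot h}\,\theta(dv)
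\]
is invariant under $v\mapsto v+a\bar h$. Use this for rational $a$ and extend by continuity. For $\pi$-almost every $G_0$ and $G_0$-almost every $h$, we obtain
\begin{equation}\label{eq:eigen}
\theta(E+a\bar h)=e^{-a|\bar h|^2}\theta(E)\qquad\text{for all $a\in\R$ and all Borel $E\subset V$.}
\end{equation}

The vectors $\bar h$ for which \eqref{eq:eigen} holds span $V$. Choose a basis among them, and choose $\chi\in V$ with $\chi\cdot\bar h=|\bar h|^2$ on this basis. Then $e^{\chi\cdot v}\theta(dv)$ is translation invariant, and so is a positive multiple of Lebesgue measure. Substituting this back into \eqref{eq:eigen} gives
\begin{equation}\label{eq:rho}
\rho_{G_0}(dv)=c\,e^{\Psi(v)-\chi\cdot v}\,dv,\qquad
\chi\cdot\bar h=|\bar h|^2\quad\text{for $G_0$-almost every $h$.}
\end{equation}

\emph{Step 3: $V$ is a line.}
Suppose $\dim V\ge2$. By convexity, $\Psi(v)-\chi\cdot v\ge(\nabla\Psi(0)-\chi)\cdot v$. The right side is nonnegative on a half-space $H$ whose boundary contains $0$. Choose a unit vector $e$ in that boundary. Since $g(G_0^v)=\|\nabla^2\Psi(v)\|_F^2$, Lemma~\ref{lem:line} gives
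\[
1=\int g(G_0^v)\,\rho_{G_0}(dv)\ge c\int_H(\partial_e^2\Psi)^2\,dv=\infty .
\]
This is impossible. Since $g>0$, we conclude that $\dim V=1$.

\emph{Step 4: the pair and its law.}
Identify $V$ with $\R$. The map $h\mapsto\bar h$ is injective on the support. By \eqref{eq:rho}, it takes only the values $0$ and $\chi$. So the support consists of two points, with $\bar h_-=0$ and $\bar h_+=\chi\ne0$. The equation $\bar h_-=0$ says that $h_-\perp h_+-h_-$. Thus $G$ is $0$-nested, and $\Delta=|\chi|\le1$.

The responsibility is $w=G_0(\{h_+\})\,e^{\chi v-\Psi(v)}$. Its log-odds $\ell=\log(w/(1-w))$ equal $\chi v$ plus a constant. By \eqref{eq:rho}, $\rho_{G_0}$ is proportional to $d\ell/w=dw/(w^2(1-w))$. Since $g=\Delta^4w^2(1-w)^2$ has integral one,
\[
\rho_{G_0}=\frac{2\,dw}{\Delta^4w^2(1-w)} .
\]
Define $\Delta^2\,\Pi(d\Delta)$ as the image of $\pi$ under $G_0\mapsto\Delta$, summed over $k$. Its total mass is at most $\nu(g)\le1$.
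\end{proof}

\subsection{Generic densities give finite rank}

\begin{prop}\label{prop:generic}
If $S_n\to\infty$, then $\nu$-almost every $G$ is supported on two points, and hence is $0$-nested.
\end{prop}

\begin{proof}
For $f\ge0$ in $\mathcal A$, invariance and Tonelli's theorem give the mass transport identity
\begin{equation}\label{eq:transport}
\hat\nu\Bigl(f\int g\circ\tau_{a,b}\,da\,db\Bigr)=\hat\nu\Bigl(g\int f\circ\tau_{a,b}\,da\,db\Bigr).
\end{equation}
The same identity holds for the one-parameter group $\tau_{a,0}$.

Given $(G,h)$, put $R=h\cdot y$ and $\Psi(a,b)=\log\int e^{aR+bR^2}dG$. Let $f=\det\nabla^2\Psi(0,0)$, the determinant of the covariance of $(R,R^2)$. Then $f\in\mathcal A$ and $f\circ\tau_{a,b}=\det\nabla^2\Psi(a,b)$. Either this determinant vanishes identically, or $\nabla\Psi$ is injective with values in $[-1,1]\times[0,1]$. In both cases its integral is at most $2$. So the right side of \eqref{eq:transport} is at most $2$.

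If $f>0$, then $R$ is not constant. Since $h\cdot Ah\le\|A\|_F$, we have $g\circ\tau_{a,b}\ge(\partial_a^2\Psi(a,b))^2$. By Lemma~\ref{lem:line}, the inner integral on the left of \eqref{eq:transport} is then infinite. Hence $f=0$ $\hat\nu$-almost everywhere. A line meets a parabola in at most two points, so $R$ takes at most two values.

Next use the one-parameter identity with $f_1=h\cdot Ah$. We have
\[
\int f_1\circ\tau_{a,0}\,da=\int\partial_a^2\Psi(a,0)\,da\le2 .
\]
So $\int g\circ\tau_{a,0}\,da<\infty$ almost everywhere on $\{f_1>0\}$. There $R$ takes exactly two values. As $a\to\pm\infty$, the tilted measure converges in total variation to $G$ conditioned on one of them. The integral is finite, so $g$ vanishes at both conditional measures. Both are therefore point masses.

Finally, $\int f_1(G,h)\,G(dh)=\tr(AM)\ge g(G)>0$. So, for $\nu$-almost every $G$, the previous paragraph applies to some $h$. Such a $G$ has two atoms, and Proposition~\ref{prop:finite} applies.
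\end{proof}

\section{Proofs of the main results}\label{app:C}

\subsection{Theorems~\ref{thm:rank} and~\ref{thm:generic}}

Suppose Theorem~\ref{thm:rank} fails for some $k$ and $\varepsilon$. Take $\eta$ from Lemma~\ref{lem:recognise}(i). By Lemma~\ref{lem:recognise}(ii), there are data distributions, times $T_n\to\infty$ and numbers $r_n\to0$ such that the stopping time
\[
\zeta_n=\inf\{t\ge T_n:\ J(G_t)\ge\eta,\ N(G_t)\le r_n\}
\]
is finite with probability at least $\varepsilon$. By continuity in $t$, both inequalities hold at $\zeta_n$. Form $\nu_n$ and $\nu$ as in Appendix~\ref{app:B}, with $S_n=0$.

By Lemma~\ref{lem:evol}(ii), there is $s_0\in(0,1]$ such that
\[
\Prob_G\bigl(\dist(G,G_s)>\eta/2\bigr)\le1/4\qquad\text{for all $G$ and all $s\le s_0$.}
\]
Fix $r>0$. If $N(G)\le r_n$ and $s\le s_0$, then Lemma~\ref{lem:evol}(i) and Markov's inequality give $\Prob_G(N(G_s)>r)\le C_kr_n/r$. This is at most $1/4$ for large $n$. Restart the process at $\zeta_n$ and integrate over $s\le s_0$. For large $n$ we obtain
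\[
\nu_n(J\ge\eta/2,\ N\le r)\ge\varepsilon s_0/2 .
\]

The set on the left is compact. It lies in $\mathcal C^\circ$, because $J$ vanishes on point masses. So the inequality passes to the vague limit $\nu$. Letting $r\downarrow0$ gives
\[
\nu(J\ge\eta/2,\ \rank A\le k)\ge\varepsilon s_0/2 .
\]
This contradicts Proposition~\ref{prop:finite} and proves Theorem~\ref{thm:rank}.

If Theorem~\ref{thm:generic} fails, there are counterexamples with $S_n,T_n\to\infty$. The same argument, with the conditions on $N$ omitted, gives $\nu(J\ge\eta/2)>0$. This contradicts Proposition~\ref{prop:generic}. \qed

\subsection{Theorem~\ref{thm:law}}

Pass to a subsequence along which $\nu_n\to\nu$. Put $\Phi(G)=\varphi(\Delta,w)$, with $\Delta$ and $w$ given by \eqref{eq:obs}. On the support of $\varphi$, both $w$ and $\|A\|_F=\Delta^2w(1-w)$ are bounded below. So $\Phi$ is a continuous function of the overlap averages $g$ and $m\cdot Am$, and it vanishes when $g$ is small. Hence $\nu_n(\Phi)\to\nu(\Phi)$. Part (a) follows from Propositions~\ref{prop:finite} and~\ref{prop:generic}.

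For (b), note that inner products among the vectors $m$ and $Am$, taken at two times, are mixed averages. So Lemma~\ref{lem:evol}(iii) applies to the expressions below.

\emph{The forward term.}
By the Markov property, this term is at most
\[
\int\E_G\Bigl[\Phi(G)\min_\pm|m(G_L)-h^\pm(G)|^2\Bigr]\nu_n(dG).
\]
As $n\to\infty$, this converges to the same integral against $\nu$. For a prior with two atoms, $m(G_L)$ converges almost surely to one of them as $L\to\infty$. Since $\nu(\Phi)<\infty$, the integral tends to zero by dominated convergence.

\emph{The backward term.}
Write $\Phi_L(G)=\E_G\Phi(G_L)$. A shift of time shows that $\nu_n(\Phi_L)\le\nu_n(\Phi)$. Fix $\eta\in(0,1)$. Let $\psi=\psi(\Delta,w)$ be continuous, with values in $[0,1]$ and compact support in $(0,\infty)\times(0,\eta)$. Since $|m|\le1$ and $|h^-|\le2$, the backward term is at most
\[
\int\psi(G)\,\E_G\bigl[\Phi(G_L)\,|m(G)-h^-(G_L)|^2\bigr]\nu_n(dG)
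+9\bigl(\nu_n(\Phi)-\nu_n(\psi\Phi_L)\bigr).
\]

Let $n\to\infty$. For a $0$-nested pair, $h^-(G_L)=h^-(G)$ and $|m(G)-h^-(G)|=w\Delta$. So the first integral has limit at most $\eta^2\nu(\Phi)$. Now let $\psi$ increase to $\mathbf 1_{\{w<\eta\}}$. The upper limit of the backward term is at most
\begin{equation}\label{eq:back}
\eta^2\nu(\Phi)+9\bigl(\nu(\Phi)-\nu(\mathbf 1_{\{w<\eta\}}\Phi_L)\bigr).
\end{equation}

In terms of the log-odds $\ell$, the image of $\nu$ is $2\Delta^{-2}\,\Pi(d\Delta)\,d\ell/w$. Given $X=h_+$, the log-odds at time $L$ equal $\ell+U_L$, where $U_L\sim\mathcal N(\Delta^2L/2,\Delta^2L)$. This conditional law of the observations has density $w_L/w$ with respect to the unconditional one. Hence, for fixed $\Delta$,
\[
\Phi_L(\ell)=w(\ell)\,\E\bigl[(\Phi/w)(\ell+U_L)\bigr].
\]
By translation invariance of $d\ell$, the bracket in \eqref{eq:back} equals
\[
\int\Phi\cdot\Prob\Bigl(\ell-U_L\ge\log\frac{\eta}{1-\eta}\Bigr)\,d\nu .
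\]
This tends to zero as $L\to\infty$, by dominated convergence. Finally, let $\eta\to0$. \qed

\subsection{Corollary~\ref{cor:form}}

(i) Expanding the Gaussian kernel gives
\[
\frac{p_\sigma(x+\sigma^2v)}{p_\sigma(x)}=e^{-x\cdot v-\sigma^2|v|^2/2}\int e^{v\cdot y}\,G_t(dy).
\]
By Jensen's inequality and Taylor's formula,
\[
1\le\int e^{v\cdot(y-h_\pm)}\,dG_\pm\le1+\varepsilon|v|^2e^{2|v|}.
\]
Taking logarithms proves the claim.

(ii) We have $u=(m-x)/|m-x|$, and the Jacobian of the denoiser is $\sigma^{-2}A$. Hence
\[
\sigma^2|m-x|\,\nabla u=P(A-\sigma^2I).
\]
Put $d=h_+-h_-$. Then $A=w(1-w)dd^\top+E$, where $E=(1-w)\Cov G_-+w\Cov G_+$. We have $\|E\|_F^2\le\|E\|_{\rm op}\tr E\le\varepsilon$ and $\|P\|_F\le\sqrt D$. The claim follows from the triangle inequality.

(iii) Put $\kappa^2=r^2+2\sqrt{\varepsilon/\eta}$. Let a ball of radius $r$, with centre $c$ on the sphere, have posterior mass at least $\eta$. Then it has mass at least $\eta$ under one of the two branches. Call the mean of that branch $h$. Data points in the ball satisfy $y\cdot c\ge1-r^2/2$, so Chebyshev's inequality gives $h\cdot c\ge1-\kappa^2/2$. It follows that
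\[
|h-c|\le\kappa,\qquad1-|h|^2\le\kappa^2 .
\]
If the two balls select the same branch, their centres are within $2\kappa$. Otherwise one of them selects the parent, and
\[
\Delta^2=|h_+|^2-|h_-|^2-2h_-\cdot d\le\kappa^2+2\varepsilon\le2\kappa^2 .
\]
The centres are then within $2\kappa+\Delta\le4\kappa$. \qed

\end{document}
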